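\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\underline{A}}
\newcommand{\ub}{\overline{A}}
\newcommand{\ns}{\mathsf{s}}
\newcommand{\nr}{\mathsf{r}}
\newcommand{\nc}{\mathsf{c}}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf Exact Optimality-Preserving Reduction Is Undecidable for\\ Positive Bilinear Control Systems with Signed Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive bilinear systems describe non-negative quantities whose rates can be steered within intervals. Proper lumping reduces them without changing optimal values. However, it protects every cost of the aggregated variables, while a user may need only the costs of the output. We prove that the smallest reduction that exactly preserves all optimal output costs cannot be computed, if the output may have several components and coefficients of both signs. No algorithm distinguishes systems that can be aggregated into a constant number of sums from systems in which every continuous, possibly nonlinear, reduction keeps 99\% of the dimension. This holds on a fixed acyclic network, on the horizon $[0,1]$, and for arbitrarily narrow intervals. For uncertain continuous-time Markov chains, equivalence of two states is undecidable already when the outputs are probabilities of absorbing states. The proofs rest on a result about convex control: it is undecidable whether a linear system of equations $P\dot\eta+Q\eta=b$, $\eta(0)=0$, has a solution on $[0,1]$ with $\|\dot\eta\|_\infty\le1$.
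\end{abstract}

\section{Introduction}

Many models track quantities that cannot become negative, such as concentrations, populations or probabilities~\cite{farina}. If their rates can be steered, or are only known to lie in intervals, one obtains a positive bilinear control system $\partial_t x=A(t)x$, $z=Ox$, with $A(t)\in[\lb;\ub]$. These models are often large. One would like to replace them by the smallest model that gives the same answer to every optimal control problem about the output $z$.

Jim\'enez-Pastor, Toller, Tribastone, Tschaikowski and Vandin~\cite{source} approach this goal by \emph{proper lumping}. They consider aggregations $y=Lx$ into non-negative combinations of disjoint sets of variables. They show that $L$ preserves the optimal values of all costs of $y$ exactly when it passes a linear-algebraic test on $\lb$ and $\ub$. This test also protects costs that are unrelated to the output, so it can reject reductions that are exact for $z$. Moreover, nonlinear reductions are left there as future work. Without controls, Kalman's observability decomposition gives the smallest state that determines the output. It is natural to ask for a counterpart under interval controls.

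We show that no computable counterpart exists for the output matrices allowed in~\cite{source}, which have several rows and entries of either sign. Our systems have bounds $[(1-\eps)A;(1+\eps)A]$, as in the experiments of~\cite{source}. Here $A$ is a fixed acyclic network and $\eps\in(0,1)$ is any fixed rational number. One of two cases holds, depending on $O$. Either a fixed aggregation into a constant number of sums preserves all optimal output costs, or every continuous reduction that does so keeps almost all the dimension. Deciding which case holds is the halting problem. Hence the minimal dimension cannot even be approximated within a factor $o(n)$.

We also prove that it is undecidable whether the optimal value of a convex quadratic cost is zero. For the uncertain Markov chains of~\cite{uctmc}, we show that equivalence of two states is undecidable without signed outputs.

All these results follow from one theorem on linear systems. It says that convex polyhedral constraints can force a linear time-invariant system to carry out an infinite computation in one time unit. In particular, feasibility of continuous linear programs with constant coefficients~\cite{bellman} is undecidable on a bounded horizon. The main obstacle is that the feasible trajectories form a convex set, so no switching rule is available.

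\emph{Related work.} Lumping and bisimulation are computable for polynomial differential equations~\cite{clue}, linear control systems~\cite{pappas,schaft}, uncertain Markov chains~\cite{uctmc} and probabilistic automata~\cite{hkk}. Minimal positive realization of linear systems is complete for the existential theory of the reals, hence decidable~\cite{liu}. The closest negative result is the undecidability of trace equivalence for labelled Markov decision processes~\cite{fks}. It uses words of unbounded length, whereas we observe finitely many signals for one time unit.

Undecidability proofs in control usually rely on switching or other non-convex features~\cite{survey}. For instance, piecewise constant vector fields can run infinitely many steps in finite time~\cite{asarin}. Reachability for discrete-time linear systems is undecidable with non-convex control sets~\cite{fopsw}. For convex control sets, \cite{fopsw,dantam} prove hardness relative to Skolem-type problems on unbounded horizons. On bounded horizons, the continuous Skolem problem is decidable under Schanuel's conjecture~\cite{chonev}, and non-degenerate separated continuous linear programs with linear data can be solved exactly~\cite{weiss}. We know of no earlier undecidability result for convex polyhedral constraints on a bounded horizon.

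\section{Preliminaries}

\paragraph*{Notation} We write $\rs(L)$ for the row space of $L$, and $L^+=L^T(LL^T)^{-1}$ if $L$ has full row rank. Unit vectors are denoted by $e_j$ and derivatives by a dot. Inequalities are componentwise. Conditions on controls and derivatives are meant almost everywhere. A matrix $A\ge0$ is read as a network in which node $j$ \emph{feeds} node $i$ with weight $A_{ij}$. We fix an effective enumeration of Turing machines, and say that \emph{$\nu$ halts} if the $\nu$-th machine halts on the empty input. A problem is \emph{$\Pi_1$-complete} if its no-instances are recursively enumerable and non-halting reduces to it.

We recall the setting of~\cite{source}. That paper also allows an exogenous input, which our constructions do not need.

\begin{definition}[Positive Controlled System]
A PCS $([\lb;\ub],O)$ consists of matrices $\lb\le\ub$ in $\R^{n\times n}$ with non-negative off-diagonal entries, and of $O\in\R^{l\times n}$. Its dynamics is
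\begin{equation}\label{eq:pcs}
\partial_t x(t)=A(t)x(t),\qquad z(t)=Ox(t),
\end{equation}
where $A(\cdot)\in[\lb;\ub]$ is measurable and $x(0)=x[0]\in\R^n_{\ge0}$. For a network $A$ and $0<\eps<1$, we write $[A]_\eps=[(1-\eps)A;(1+\eps)A]$.
\end{definition}

All solutions of~\eqref{eq:pcs} are non-negative.

\begin{definition}[Proper Aggregation and Reduced PCS]
A matrix $L\in\R_{\ge0}^{k\times n}$ is a \emph{proper aggregation} of a PCS if its rows are non-zero, have disjoint supports, and satisfy $\rs(O)\subseteq\rs(L)$. The \emph{reduced PCS} is $([L\lb L^+;L\ub L^+],OL^+)$, started at $Lx[0]$. If $\rs(L\lb)$ and $\rs(L\ub)$ are contained in $\rs(L)$, then $L$ is a \emph{proper lumping}.
\end{definition}

By~\cite[Theorems 1 and 2]{source}, the proper lumpings are the proper aggregations that preserve the optimal values of all costs depending on $Lx$. Our proofs do not use this result.

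\begin{definition}[Uncertain Markov Chain~\cite{uctmc}]
In an uncertain continuous-time Markov chain (UCTMC), each transition rate is a measurable function of time with values in a given interval. Its probability vector $x$ obeys~\eqref{eq:pcs}, with $A(t)$ the transposed generator. Its output $z$ lists the probabilities of some \emph{observed} states.
\end{definition}

\section{Reducing Positive Control Systems for Output Costs}

We now restrict attention to costs that depend on the output alone.

\begin{definition}[Output Costs and Values]
For a PCS or a UCTMC, let $Z(x[0],\tau)$ be the set of output curves on $[0,\tau]$, $\tau>0$, that can be produced from $x[0]$. An \emph{output cost} is a functional
\[
J(z)=\Phi(z(\tau))+\int_0^\tau\Psi(t,z(t))\,dt
\]
with $\Phi,\Psi$ continuous. Its infimum and supremum over $Z(x[0],\tau)$ are denoted by $V^{\inf}(x[0],\tau)$ and $V^{\sup}(x[0],\tau)$.
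\end{definition}

Solutions depend continuously on $A(\cdot)\in L^1$, and piecewise constant controls are dense. Hence the values do not change if one admits only piecewise continuous controls, as in~\cite{source}.

\begin{definition}[Preservation and Sufficient Maps]
Fix a PCS.
\begin{itemize}
\item A proper aggregation $L$ \emph{preserves the output costs on horizon $\tau$} if, for every output cost and every $x[0]\ge0$, the values $V^{\inf}(x[0],\tau)$ and $V^{\sup}(x[0],\tau)$ equal those of the reduced PCS.
\item A continuous map $\varphi:\R^n_{\ge0}\to\R^k$ is \emph{sufficient}, of dimension $k$, if $\varphi(x)=\varphi(x')$ implies $V^{\sup}(x,1)=V^{\sup}(x',1)$ for every output cost.
\end{itemize}
\end{definition}

The second notion is deliberately weak. It only asks that the reduced initial state depend continuously on $x[0]$ and determine the optimal values on horizon $1$. A lower bound for sufficient maps therefore applies to nonlinear reductions, whatever their reduced dynamics.

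\begin{example}\label{ex:merge}
Consider $[A]_\eps$ for the following network with unit weights. For $i=1,2$, node $\nr_i$ feeds two leaves, and $z_i$ is the difference of these leaves. Node $\nc$ feeds all four leaves. Node $\mathsf a$ feeds $\nc$, and node $\mathsf b$ feeds $\nr_1$ and $\nr_2$. The possible outputs are the Lipschitz curves that start at $Ox[0]$ and satisfy
\[
|\dot z_i(t)|\le2\eps\big(x_{\nr_i}[0]+x_\nc[0]+(1+\eps)t\,(x_{\mathsf a}[0]+x_{\mathsf b}[0])\big).
\]
The reduced PCS obtained by summing $\mathsf a$ and $\mathsf b$ has the same outputs, so this aggregation preserves the output costs. It is not a lumping, since $\dot x_\nc$ depends on $x_{\mathsf a}$ and not on $x_{\mathsf b}$.
\end{example}

Node $\mathsf b$ can supply $\nr_1$ and $\nr_2$ at different rates, which $\mathsf a$ cannot imitate. This makes no difference in the example, because the controller can hide any surplus from the output. We shall see that it is undecidable whether a surplus can be hidden.

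\section{Main Results}

Our first result separates reduction to a constant dimension from almost no reduction.

\begin{theorem}[Undecidability of Reduction]\label{thm:gap}
Fix rational $\eps,\delta\in(0,1)$. There are integers $k,l$ such that, for infinitely many $n$, there exist an acyclic network $A\in\Q_{\ge0}^{n\times n}$, a matrix $L\in\{0,1\}^{k\times n}$, and a computable sequence $O_\nu\in\Q^{l\times n}$ with the following properties. For every $\nu$, the matrix $L$ is a proper aggregation of $([A]_\eps,O_\nu)$, and:
\begin{itemize}
\item if $\nu$ does not halt, then $L$ preserves the output costs on every horizon;
\item if $\nu$ halts, then every sufficient map has dimension at least $(1-\delta)n$.
\end{itemize}
\end{theorem}

The difficulty is already present in a single convex optimal control problem.

\begin{theorem}[Undecidability of Values]\label{thm:value}
Fix a rational $\eps\in(0,1)$. There are a tree network $A$ of depth two, with unit weights and root $\ns$, and a computable sequence of rational matrices $O_\nu$ of fixed size, with the following property. For the PCS $([A]_\eps,O_\nu)$ and the cost $\int_0^1\|z\|_2^2\,dt$, we have $V^{\inf}(e_\ns,1)=0$ if and only if $\nu$ does not halt.
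\end{theorem}

In both theorems $O_\nu$ has entries of both signs. For Markov chains this is not needed.

\begin{theorem}[Uncertain Markov Chains]\label{thm:uctmc}
There is a computable sequence of acyclic UCTMCs with rational rate bounds, sharing their states, their observed absorbing states and two distinguished states $\ns,\ns'$, such that in the $\nu$-th chain:
\begin{itemize}
\item if $\nu$ does not halt, then $Z(e_\ns,\tau)=Z(e_{\ns'},\tau)$ for all $\tau$;
\item if $\nu$ halts, then $V^{\sup}(e_\ns,1)\ne V^{\sup}(e_{\ns'},1)$ for some linear output cost.
\end{itemize}
\end{theorem}

\subsection{Constrained linear equations and proofs of Theorems~\ref{thm:gap}--\ref{thm:uctmc}}

We now state the results from which the theorems follow. All proofs are in the Appendix.

\begin{theorem}[Linear Equations with a Speed Limit]\label{thm:core}
There are rational matrices $P,Q$ with $d$ columns, and a computable sequence of rational vectors $b_\nu$, such that
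\begin{equation}\label{eq:core}
P\dot\eta+Q\eta=b_\nu,\qquad\eta(0)=0,\qquad\|\dot\eta\|_\infty\le1
\end{equation}
has a Lipschitz solution on $[0,\infty)$ if $\nu$ does not halt, and has no Lipschitz solution on $[0,1]$ if $\nu$ halts.
\end{theorem}

\begin{remark}
Consider the fixed linear system $\dot\eta=v$, $\dot b=0$, $\dot\zeta=Pv+Q\eta-b$ with inputs $v\in[-1,1]^d$. By Theorem~\ref{thm:core}, it is undecidable whether a given rational state can be kept in the subspace $\{\zeta=0\}$, either for one time unit or forever. Thus membership in the maximal controlled invariant set is undecidable.
\end{remark}

The proof of Theorem~\ref{thm:core} has three parts. First, three coupled double integrators with non-negative positions have only one feasible motion. It cuts $[0,1)$ into infinitely many phases, which serve as a clock. Second, the largest area under a curve with bounded slopes is a nonlinear function of the bounds. This lets linear constraints enforce convex quadratic inequalities once per phase. Third, we encode counter values as points of a parabola. These are extreme points, so a convex relaxation of a machine step admits only the true successor.

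To pass from feasibility to optimal values we use a costate equation, familiar from dynamic programming and from imprecise Markov chains~\cite{skulj}. In a PCS or a UCTMC, column $j$ of $A(t)$ ranges over a polytope $\mathcal A_j$, independently of the other columns. A \emph{test} is a function $W\in C^1([0,\infty);\R^l)$. It defines the linear output cost
\[
\Lambda_{W,\tau}(z)=W(0)^Tz(\tau)+\int_0^\tau\dot W(\tau-t)^Tz(t)\,dt .
\]
Its \emph{costate} is the unique solution of the Lipschitz system
\begin{equation}\label{eq:costate}
p_j(\theta)=(O^TW(\theta))_j+\int_0^\theta\max_{a\in\mathcal A_j}a^Tp(\theta')\,d\theta' .
\end{equation}

\begin{proposition}[Costates]\label{prop:costate}
For a PCS or a UCTMC, the set $Z(x[0],\tau)$ is convex and compact in the uniform norm. The maximum of $\Lambda_{W,\tau}$ on it is $p(\tau)^Tx[0]$. A continuous curve $z$ belongs to it if and only if $\Lambda_{W,\tau}(z)\le p(\tau)^Tx[0]$ for all tests $W$. It suffices to check polynomial tests with rational coefficients.
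\end{proposition}

\begin{proposition}[Hiding a Source]\label{prop:tree}
Fix a rational $\eps\in(0,1)$. There are a tree network $A$ of depth two, with unit weights and root $\ns$, and a computable sequence of rational matrices $O_\nu$ of fixed size with $O_\nu e_\ns=0$, such that the following holds in $([A]_\eps,O_\nu)$. For every $\tau$, we have $0\in Z(e_\ns,\tau)$ if and only if~\eqref{eq:core} is solvable on $[0,\tau]$.
\end{proposition}

Theorem~\ref{thm:gap} is obtained by putting this tree in place of $\nr_1$ in Example~\ref{ex:merge}. The resulting difference between $\mathsf a$ and $\mathsf b$, if there is one, is then spread over many variables.

\section{Computation of Minimal Reductions}

We next draw the algorithmic consequences. For a PCS, let $k_{\mathrm{pr}}$ be the least number of rows of a proper aggregation that preserves the output costs on all horizons. Let $k_{\mathrm{co}}$ be the least dimension of a sufficient map. Then $k_{\mathrm{co}}\le k_{\mathrm{pr}}\le n$.

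\begin{theorem}\label{thm:compute}
Consider PCSs with rational bounds and arbitrary rational output matrices.
\begin{itemize}
\item[(a)] It is $\Pi_1$-complete to decide whether a given rational proper aggregation preserves the output costs on horizon $1$. The same holds for preservation on all horizons.
\item[(b)] Let $1\le f(n)=o(n)$. No algorithm returns, for every such PCS, an integer between $k_{\mathrm{co}}$ and $f(n)k_{\mathrm{pr}}$.
\end{itemize}
\end{theorem}

Thus a wrong aggregation can always be refuted, but no sound algorithmic criterion accepts all the correct ones. By contrast, for $\lb=\ub$ the number $k_{\mathrm{co}}$ is the rank of the observability matrix.

\section{Conclusion}

Proper lumping is decidable because it protects all costs of the aggregated variables. We showed that asking only for the costs of the output makes exact reduction undecidable, and makes the minimal dimension inapproximable. The cause is that convexly constrained linear systems can simulate counter machines in bounded time.

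Our results concern exact preservation, and they do not rule out reduction up to a prescribed error. Theorems~\ref{thm:gap} and~\ref{thm:compute} use several outputs with coefficients of both signs. They make no claim about PCSs with a single output or with a non-negative output matrix.

\section*{Appendix}

We first derive the other results from Theorem~\ref{thm:core}, which is proved independently in the last subsection. We write $\int f$ for the primitive of $f$ that vanishes at $0$.

\begin{proof}[Proof of Proposition~\ref{prop:costate}]
Let $x',x''$ be solutions with controls $A',A''$, and let $x=\lambda x'+(1-\lambda)x''$ with $0<\lambda<1$. Then $x$ is the solution for the control whose $j$-th column is
\[
\big(\lambda x'_jA'_j+(1-\lambda)x''_jA''_j\big)/x_j\in\mathcal A_j
\]
where $x_j>0$, and $A'_j$ elsewhere. This proves convexity.

Solutions on $[0,\tau]$ are uniformly bounded and uniformly Lipschitz. Hence every sequence of them has a uniformly convergent subsequence whose controls converge weakly in $L^2$. The limit control is admissible because the $\mathcal A_j$ are closed and convex. Passing to the limit in $x=x[0]+\int Ax$ proves compactness.

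Since $x\ge0$, equation~\eqref{eq:costate} gives
\[
\partial_t\big(p(\tau-t)^Tx(t)\big)\le-\dot W(\tau-t)^Tz(t).
\]
Equality holds if each column of $A(t)$ is a maximizing vertex in~\eqref{eq:costate} at time $\tau-t$, and such vertices can be chosen measurably. Integrating, and using $p(0)=O^TW(0)$, gives the formula for the maximum.

Finally, $Z(x[0],\tau)$ is also compact and convex in $L^2$. A continuous curve outside it is therefore strictly separated from it by some $w\in L^2$. The set is bounded, so the separation persists if $w(\tau-\cdot)$ is replaced by a close enough rational polynomial. We take $W$ to be the primitive of that polynomial with $W(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The root $\ns$ feeds nodes $1,\dots,d$. In addition, each node $v\in\{\ns,\ns^\uparrow,1,\dots,d\}$ feeds two new nodes $v^\uparrow,v^\downarrow$. Let $\iota_v=x_{v^\uparrow}/(1+\eps)$. Starting from $e_\ns$, we have $x_\ns\equiv1$ and
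\[
\iota_v\le\textstyle\int x_v\le x_{v^\downarrow}/(1-\eps).
\]
The first group of outputs consists of the differences $\iota_v-x_{v^\downarrow}/(1-\eps)$. If they vanish identically, then $\iota_v=\int x_v$ for all these $v$. Conversely, they vanish if we use the upper rate into every $v^\uparrow$ and the lower rate into every $v^\downarrow$.

Suppose they vanish. Then $\iota_\ns=t$ and $\iota_{\ns^\uparrow}=(1+\eps)t^2/2$. Define the linear forms
\[
\eta_i=\frac{x_i-\iota_\ns}{\eps},\qquad
\bar\eta_i=\frac{\iota_i-\iota_{\ns^\uparrow}/(1+\eps)}{\eps}.
\]
Then $\eta(0)=0$ and $\bar\eta=\int\eta$. The rate from $\ns$ to $i$ equals $1+\eps\dot\eta_i$, so it is admissible exactly when $|\dot\eta_i|\le1$. The second group of outputs is $P\eta+Q\bar\eta-b_\nu\iota_\ns$. It vanishes on $[0,\tau]$ exactly when $\eta$ solves~\eqref{eq:core} there. No output involves $x_\ns$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
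We extend the tree of Proposition~\ref{prop:tree}, whose outputs we number $1,\dots,l-2$. Weights are $1$ unless stated otherwise. We add:
\begin{itemize}
\item a node $\nr$ feeding two new leaves, whose difference is the output $z_{l-1}$;
\item a node $\nc$ feeding every node fed by $\ns$ or by $\nr$;
\item nodes $(i,j)$ for $1\le i\le N$ and $0\le j\le\ell$, with the output $z_l=\sum_ix_{(i,0)}$.
\end{itemize}
For $j\ge1$, node $(i,j)$ feeds $(i,j-1)$. Node $(i,0)$ feeds $\ns$ and $\nr$ with weight $\omega_i=i/N$, and feeds $\nc$ with weight $1-\omega_i$. For each $j$, the matrix $L$ sums the variables $(1,j),\dots,(N,j)$. It keeps the remaining $n_0$ variables. Thus $L$ is a proper aggregation, and
\[
n=n_0+N(\ell+1),\qquad k=n_0+\ell+1 .
\]
Fix $\ell$ with $\ell/(\ell+1)>1-\delta$. Then $N\ell\ge(1-\delta)n$ for all large $N$.

Put $\sigma(v)=v+\eps|v|$. For the bounds $[A]_\eps$, equation~\eqref{eq:costate} reads $p_j=(O^TW)_j+\int\sum_iA_{ij}\sigma(p_i)$. So $p_\ns$ is the same as in the tree, and depends only on $W_1,\dots,W_{l-2}$. Moreover,
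\[
p_\nr=2\eps\textstyle\int|W_{l-1}|\ge0,\qquad p_\nc=p_\ns+p_\nr .
\]
Define
\begin{align*}
f&=W_l+\textstyle\int\sigma(p_\ns+p_\nr),\\
D&=\eps\textstyle\int\big(|p_\ns|+|p_\nr|-|p_\ns+p_\nr|\big)\ge0 .
\end{align*}
Then, for $j\ge1$,
\begin{equation}\label{eq:chains}
p_{(i,0)}=f+\omega_iD,\qquad p_{(i,j)}=\textstyle\int\sigma(p_{(i,j-1)}).
\end{equation}

\emph{Suppose that $\nu$ does not halt.} By Theorem~\ref{thm:core} and Proposition~\ref{prop:tree}, we have $0\in Z(e_\ns,\tau)$ for all $\tau$. By Proposition~\ref{prop:costate}, $p_\ns\ge0$ at all times and for all tests. Hence $D\equiv0$, and~\eqref{eq:chains} does not depend on $\omega_i$. The reduced PCS is the same construction with a single chain, whose parameter is the mean of the $\omega_i$. Its costate $\hat p$ therefore satisfies $p=L^T\hat p$, so that $p(\tau)^Tx[0]=\hat p(\tau)^TLx[0]$. By Proposition~\ref{prop:costate}, the two systems have the same output curves, and hence the same optimal values.

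\emph{Suppose that $\nu$ halts.} Now $0\notin Z(e_\ns,1)$ in the tree, so we can fix $W_1,\dots,W_{l-2}$ with $p_\ns(1)<0$. We also fix $W_{l-1}\equiv1$. Then $p_\ns<0<p_\nr$ near $1$, so $D>0$ on some interval $(\theta_1,1)$ with $\theta_1>0$. By varying $W_l$ we can make $f$ any $C^1$ function, without changing $D$.

We claim that if
\begin{equation}\label{eq:relation}
\sum_{i=1}^N\sum_{j=1}^\ell\lambda_{ij}\,p_{(i,j)}(1)=0\quad\text{for all }f\in C^1,
\end{equation}
then all $\lambda_{ij}$ vanish. Since $\sigma$ is Lipschitz, the left-hand side depends continuously on $f\in L^1[0,1]$. So~\eqref{eq:relation} holds for all integrable $f$.

Fix $\theta_0\in(\theta_1,1)$ and $v\in\R$. Let $f=v$ on $[\theta_0,\theta_0+h]$ and $f=1$ elsewhere, where $h>0$ is small and $h|v|\le\theta_0$. The integrand $\sigma(f+\omega_iD)$ is at least $-|v|$ on that interval and at least $1$ outside it. Hence $p_{(i,1)}\ge0$, and so $p_{(i,j)}\ge0$ for all $j\ge1$. On these functions $\sigma$ is multiplication by $1+\eps$. Thus~\eqref{eq:relation} becomes
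\[
\int_0^1\sum_iR_i(\theta)\,\sigma\big(f(\theta)+\omega_iD(\theta)\big)\,d\theta=0,
\]
where
\[
R_i(\theta)=\sum_{j=1}^\ell\lambda_{ij}\frac{\big((1+\eps)(1-\theta)\big)^{j-1}}{(j-1)!}.
\]
Subtract the same identity for $f\equiv1$, divide by $h$, and let $h\to0$. We find that $\sum_iR_i(\theta_0)\sigma(v+\omega_iD(\theta_0))$ does not depend on $v$. The points $v=-\omega_iD(\theta_0)$ are distinct, and at the $i$-th of them the slope of this sum jumps by $2\eps R_i(\theta_0)$. So every polynomial $R_i$ vanishes on $(\theta_1,1)$, which proves the claim.

Let $\varphi$ be sufficient. Let $x,x'\ge0$ be supported on the nodes $(i,j)$ with $j\ge1$, and suppose $\varphi(x)=\varphi(x')$. Then $p(1)^T(x-x')=0$ for all tests, so $x=x'$ by the claim. Hence $\varphi$ restricts to a continuous injection on $\R_{\ge0}^{N\ell}$. By invariance of domain, its dimension is at least $N\ell\ge(1-\delta)n$.
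\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Take the PCS of Proposition~\ref{prop:tree}. Since $Z(e_\ns,1)$ is compact, the optimal value is zero exactly when $0\in Z(e_\ns,1)$. Now apply Theorem~\ref{thm:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uctmc}]
We first remove the signs from~\eqref{eq:core}. For bounded functions $f_i^\pm\ge0$, $1\le i\le d$, let $F_i^\pm=\int f_i^\pm$ and $\bar F_i^\pm=\int F_i^\pm$. Let $X$ be the vector of these $4d$ primitives. The equations $F_i^++F_i^-=2t$ say that $F_i^\pm=t\pm\eta_i$, with $\eta_i(0)=0$ and $|\dot\eta_i|\le1$. Given these equations, row $\rho$ of~\eqref{eq:core} is equivalent to
\begin{multline*}
\sum_i|P_{\rho i}|F_i^{\sgn P_{\rho i}}+\sum_i|Q_{\rho i}|\bar F_i^{\sgn Q_{\rho i}}\\
=(\|P_\rho\|_1+b_{\nu,\rho})\,t+\|Q_\rho\|_1\,t^2/2,
\end{multline*}
where terms with zero coefficient are omitted. Adding a multiple of $F_1^++F_1^-=2t$ makes the coefficient of $t$ non-negative. Collecting all the equations, we see that~\eqref{eq:core} is solvable on $[0,\tau]$ exactly when
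\begin{equation}\label{eq:rails}
CX(t)=\mu_1t+\mu_2t^2/2
\end{equation}
is. Here $C,\mu_1,\mu_2$ are non-negative, rational and computable from $\nu$.

The chain has one state for each entry of $X$, and one observed absorbing state $\mathsf o_\rho$ for each row of $C$. It also has states $\ns,\ns',\mathsf u_0,\mathsf u_1,\mathsf u_2$ and an unobserved sink. The rates are:
\begin{itemize}
\item $[0,2]$ from $\ns$ to each $F_i^\pm$;
\item $1$ from $F_i^\pm$ to $\bar F_i^\pm$, from $\mathsf u_0$ to $\mathsf u_1$, and from $\mathsf u_1$ to $\mathsf u_2$;
\item $C_{\rho v}$ from the entry $v$ of $X$ to $\mathsf o_\rho$, and $(\mu_j)_\rho$ from $\mathsf u_j$ to $\mathsf o_\rho$ for $j=1,2$.
\end{itemize}
Take a large integer $\lambda$. Add transitions to the sink so that each entry of $X$ and each $\mathsf u_j$ has total exit rate $\lambda$. Add one of rate $\lambda-2d$ from $\ns$ to the sink. State $\ns'$ has the same outgoing transitions as $\ns$, and a further one to $\mathsf u_0$ with rate in $[0,1]$. Such an optional move turns an inclusion into an equivalence, as in~\cite[Theorem 3.2]{fks}.

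From $\mathsf u_0$ the only output is the curve $z^*$ with $z^*(0)=0$ and $\dot z^*=e^{-\lambda t}(\mu_1t+\mu_2t^2/2)$. Now start from $\ns$, with uncertain rates $q_i^\pm$, and put $f_i^\pm=e^{\lambda t}x_\ns q_i^\pm$. The states of $X$ then have probabilities $e^{-\lambda t}X$, so $\dot z=e^{-\lambda t}CX$. Hence $z=z^*$ implies~\eqref{eq:rails}. Conversely, a solution $f$ of~\eqref{eq:rails} has $f_i^++f_i^-=2$. The choice $q=f$ is then admissible, and gives $x_\ns=e^{-\lambda t}$ and $z=z^*$. Therefore $z^*\in Z(e_\ns,\tau)$ exactly when~\eqref{eq:core} is solvable on $[0,\tau]$.

For any test, we have $p_{\mathsf u_0}(\tau)=\Lambda_{W,\tau}(z^*)$ and $p_\ns(0)=p_{\ns'}(0)=0$. Equation~\eqref{eq:costate} has the form
\[
\dot p_\ns=\Gamma(\theta,p_\ns),\qquad
\dot p_{\ns'}=\Gamma(\theta,p_{\ns'})+\max\{p_{\mathsf u_0}-p_{\ns'},0\},
\]
with one function $\Gamma$ that is Lipschitz in its second argument.

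If $\nu$ does not halt, then $p_{\mathsf u_0}\le p_\ns$ at all times. So $p_\ns$ solves the second equation, and $p_{\ns'}=p_\ns$. By Proposition~\ref{prop:costate}, the two sets of outputs agree.

If $\nu$ halts, then $p_{\mathsf u_0}(1)>p_\ns(1)$ for some test. Then $p_\ns$ does not solve the second equation on $[0,1]$, so $p_\ns(\theta)\ne p_{\ns'}(\theta)$ for some $\theta\in(0,1]$. The sets of outputs thus differ on horizon $\theta$. They consist of the restrictions of the outputs on horizon $1$, so they differ on horizon $1$ too. Proposition~\ref{prop:costate} now gives a linear cost with different values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Apply Theorem~\ref{thm:gap} with $\delta=1/2$ and a fixed $n>2k$. An aggregation that preserves the output costs on horizon $1$ is a sufficient map. Hence $L$ has either property in (a) exactly when $\nu$ does not halt.

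Conversely, consider any instance of (a), and let $\hat p$ be the costate of the reduced PCS. By Proposition~\ref{prop:costate}, preservation fails on horizon $\tau$ exactly when $p(\tau)\ne L^T\hat p(\tau)$ for some rational polynomial test. By continuity, failure on some horizon implies failure on a rational one. Costates can be computed to any accuracy, since~\eqref{eq:costate} has a known Lipschitz constant. So the no-instances are recursively enumerable.

For (b), fix $n$ so large that also $f(n)k<n/2$. The returned integer would be less than $n/2$ exactly when $\nu$ does not halt.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

We need three lemmas. Let $t_j=1-2^{-j}$ for $j\ge0$. The \emph{phase} $I_j=[t_j,t_{j+1}]$ has length $h_j=2^{-j-1}$. Superscripts $e$ are read modulo $3$.

The first lemma provides the clock. It is inspired by the extremal splines of Landau's inequality~\cite{schoenberg} and by chattering control~\cite{chatter}.

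\begin{lemma}[Clock]\label{lem:clock}
Consider measurable functions $g^e$, and functions $\phi^e$ with Lipschitz derivative, subject to
\begin{equation}\label{eq:clock}
\begin{gathered}
g^e\ge0,\qquad g^0+g^1+g^2\le1,\\
\ddot\phi^e=8g^e+g^{e+1}-6g^{e+2},\qquad\phi^e\ge0 .
\end{gathered}
\end{equation}
Let $(\phi^e,\dot\phi^e)$ start at $(1,-4)$, $(\frac12,1)$, $(0,0)$ for $e=0,1,2$. Then there is exactly one solution on $[0,1]$. On $I_j$ it has $g^e=1$ if $e\equiv j$, and $g^e=0$ otherwise. The functions $\phi^e,\dot\phi^e,\ddot\phi^e$ are bounded by $8$ in absolute value, and $\phi^e(1)=\dot\phi^e(1)=0$.
\end{lemma}

\begin{proof}
Let $e\equiv j$ and $h=h_j$. We show by induction that, at time $t_j$, the pairs $(\phi,\dot\phi)$ with superscripts $e,e+1,e+2$ are
\begin{equation}\label{eq:invariant}
(4h^2,-8h),\qquad(2h^2,2h),\qquad(0,0).
\end{equation}
This holds for $j=0$. If it holds for $j$, Taylor's formula gives
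\[
0\le\phi^e(t_{j+1})=-\int_{I_j}(t_{j+1}-t)\big(8-\ddot\phi^e(t)\big)\,dt .
\]
By~\eqref{eq:clock} we have $\ddot\phi^e\le8$, with equality only if $g^e=1$ and $g^{e+1}=g^{e+2}=0$. So these values are forced on $I_j$. With $s=t-t_j$, we obtain
\[
\phi^e=4(h-s)^2,\quad\phi^{e+1}=2h^2+2hs-3s^2,\quad\phi^{e+2}=\tfrac12s^2 .
\]
At $s=h$, the pairs with superscripts $e+1,e+2,e$ are $(h^2,-4h)$, $(h^2/2,h)$, $(0,0)$. This is~\eqref{eq:invariant} for $j+1$. The three polynomials are non-negative on $[0,h]$, so they do define a solution. The bounds and the values at $1$ follow from the formulas.
\end{proof}

The second lemma turns linear differential constraints into a quadratic inequality. The inequality does not depend on the length of the phase.

\begin{lemma}[Quadratic test]\label{lem:tent}
Let $0\le c\le a\le m$ be constants, and let $I$ be a compact interval of length $h>0$. Suppose that Lipschitz functions $\alpha,\beta,\gamma$ on $I$ satisfy
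\begin{equation}\label{eq:tent}
a-m\le\dot\alpha\le a,\quad\dot\gamma=a-c,\quad\gamma\ge0,\quad\dot\beta=\alpha-\gamma,
\end{equation}
and that $\alpha,\beta$ vanish at both ends of $I$. Then $a^2\le mc$.

Conversely, if $a^2=mc$ and $m,h\le1$, then such functions exist. They can be chosen with absolute values at most $h$, with Lipschitz constant $1$, and with $\gamma=0$ at the left end.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial, so let $m>0$ and $I=[0,h]$. We have
\[
\alpha(s)\le\min\{as,(m-a)(h-s)\},\qquad\gamma(s)\ge(a-c)s .
\]
Since $\beta$ vanishes at both ends,
\[
\frac{h^2}{2}(a-c)\le\int_I\gamma=\int_I\alpha\le\frac{h^2}{2}\Big(a-\frac{a^2}{m}\Big).
\]
Hence $a^2\le mc$. For the converse, take $\alpha$ and $\gamma$ equal to the two bounds above, and $\beta=\int(\alpha-\gamma)$.
\end{proof}

We now encode a \emph{two-counter machine}. It has finitely many locations, counters $n_1,n_2\in\mathbb N$, and finitely many transitions. A transition $\kappa$ leads from one location to another. For each $i\in\{1,2\}$ it has a guard, either $n_i=0$ or $n_i>0$, and an increment $\Delta_{\kappa i}\in\{-1,0,1\}$. The increment is non-negative under the guard $n_i=0$. At most one transition is enabled in each configuration, and the machine stops if none is.

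By~\cite{minsky}, there are one such machine and a computable sequence of initial configurations such that the $\nu$-th run is finite exactly when $\nu$ halts. After adding two idle transitions at the start, we may assume that steps $0$ and $1$ always exist.

We use vectors $y=(m_\kappa,a_{\kappa i},c_{\kappa i})_{\kappa,i}$ with one group of variables per transition, as in disjunctive programming~\cite{balas,ceria}. Let $\mathcal C$ be the polyhedral cone defined, for all $\kappa$ and $i$, by
\begin{itemize}
\item $0\le c_{\kappa i}\le a_{\kappa i}\le m_\kappa$;
\item $a_{\kappa i}=m_\kappa$ if $\kappa$ has the guard $n_i=0$, and $a_{\kappa i}\le m_\kappa/2$ otherwise.
\end{itemize}
We say that $y'$ \emph{follows} $y$ if, for every location $q$ and for $i=1,2$,
\begin{align*}
\sum_{\kappa\text{ leaves }q}m'_\kappa&=\frac12\sum_{\kappa\text{ enters }q}m_\kappa,\\
\sum_\kappa a'_{\kappa i}&=\frac12\sum_\kappa2^{-\Delta_{\kappa i}}a_{\kappa i},\\
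\sum_\kappa c'_{\kappa i}&=\frac12\sum_\kappa4^{-\Delta_{\kappa i}}c_{\kappa i}.
\end{align*}
Suppose that step $j$ of the run applies $\kappa$ to the counter values $n_1,n_2$. Its \emph{code} $y_j$ has
\[
m_\kappa=2^{-j},\qquad a_{\kappa i}=2^{-j-n_i},\qquad c_{\kappa i}=2^{-j-2n_i},
\]
and all its other entries are zero. Codes lie in $\mathcal C$ and satisfy $a_{\kappa i}^2=m_\kappa c_{\kappa i}$ for all $\kappa,i$. Moreover, $y_{j+1}$ follows $y_j$.

\begin{lemma}[Convex step]\label{lem:step}
Suppose that $y'\in\mathcal C$ follows the code $y_j$, and that $(a'_{\kappa i})^2\le m'_\kappa c'_{\kappa i}$ for all $\kappa,i$. Then step $j+1$ exists and $y'=y_{j+1}$.
\end{lemma}

\begin{proof}
Let $(q',n_1',n_2')$ be the configuration after step $j$. Put $\mu=2^{-j-1}$ and $\vartheta_i=2^{-n_i'}$. The numbers $m'_\kappa$ are non-negative, sum to $\mu$, and vanish unless $\kappa$ leaves $q'$. Also $\sum_\kappa a'_{\kappa i}=\mu\vartheta_i$ and $\sum_\kappa c'_{\kappa i}=\mu\vartheta_i^2$. Therefore
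\[
\sum_\kappa\big(c'_{\kappa i}-2\vartheta_ia'_{\kappa i}+\vartheta_i^2m'_\kappa\big)=0 .
\]
If $m'_\kappa=0$, then $a'_{\kappa i}=c'_{\kappa i}=0$. Otherwise the summand equals
\[
\Big(c'_{\kappa i}-\frac{(a'_{\kappa i})^2}{m'_\kappa}\Big)+\frac{(a'_{\kappa i}-\vartheta_im'_\kappa)^2}{m'_\kappa},
\]
and both terms are non-negative. Hence $a'_{\kappa i}=\vartheta_im'_\kappa$ and $c'_{\kappa i}=\vartheta_i^2m'_\kappa$ for all $\kappa,i$.

Let $m'_\kappa>0$. By the definition of $\mathcal C$, the guard $n_i=0$ forces $\vartheta_i=1$, and the guard $n_i>0$ forces $\vartheta_i\le1/2$. So $\kappa$ is enabled in $(q',n_1',n_2')$. There is at least one such $\kappa$ because $\mu>0$, and at most one because the machine is deterministic. Thus $y'=y_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We first write linear inequalities for a Lipschitz curve $\xi$ and its derivative. For each $e\in\{0,1,2\}$, the curve has the following components:
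\begin{itemize}
\item clock variables $G^e,\phi^e,\psi^e$;
\item a \emph{register} $y^e$, with the same entries as $y$ above;
\item a \emph{tester} $(\alpha^e_{\kappa i},\beta^e_{\kappa i},\gamma^e_{\kappa i})$ for each $\kappa,i$.
\end{itemize}
We require all components of $\xi$ and $\dot\xi$ to lie in $[-8,8]$, and call this the \emph{box}. We also require $\dot\phi^e=\psi^e$, and~\eqref{eq:clock} with $g^e=\dot G^e$ and $\ddot\phi^e=\dot\psi^e$.

Next, let $\mathcal L_e$ be the following list of conditions:
\begin{enumerate}
\item $\dot y^e=\dot y^{e+1}=0$, $y^e\in\mathcal C$, and $y^{e+1}$ follows $y^e$;
\item each tester $(\alpha^e_{\kappa i},\beta^e_{\kappa i},\gamma^e_{\kappa i})$ satisfies~\eqref{eq:tent}, with $(m,a,c)=(m^e_\kappa,a^e_{\kappa i},c^e_{\kappa i})$ read from $y^e$;
\item all $\alpha$ and $\beta$ with superscript $e+1$ or $e+2$ are zero.
\end{enumerate}
This is a finite list of inequalities $\lambda(\xi,\dot\xi)\le0$ with $\lambda$ linear. Let $M$ be a rational upper bound for all these forms on the box. For each inequality in $\mathcal L_e$, we require
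\begin{equation}\label{eq:gate}
\lambda(\xi,\dot\xi)\le M(1-\dot G^e).
\end{equation}
Thus $\mathcal L_e$ is enforced when $g^e=1$, and imposes nothing when $g^e=0$.

In the initial value $\xi_\nu$, the pairs $(\phi^e,\psi^e)$ are as in Lemma~\ref{lem:clock}. The registers $y^0,y^1$ hold the codes $y_0,y_1$ of the $\nu$-th run, and all other components are zero. Only $\xi_\nu$ depends on $\nu$. It is rational and computable.

\emph{A solution on $[0,1]$ forces an infinite run.} By Lemma~\ref{lem:clock}, the list $\mathcal L_e$ holds on $I_j$ whenever $e\equiv j$. So $y^e$ has a constant value $\tilde y_j\in\mathcal C$ on $I_j$, and $\tilde y_0=y_0$. The register $y^{e+1}$ is continuous, and is constant on both $I_j$ and $I_{j+1}$. Hence $\tilde y_{j+1}$ follows $\tilde y_j$.

For $j\ge1$, the functions $\alpha^e_{\kappa i}$ and $\beta^e_{\kappa i}$ vanish on $I_{j-1}$ and on $I_{j+1}$, and thus at both ends of $I_j$. By Lemma~\ref{lem:tent}, $\tilde y_j$ satisfies the quadratic inequalities of Lemma~\ref{lem:step}. By induction, every step $j$ exists and $\tilde y_j=y_j$.

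\emph{An infinite run gives a solution on $[0,\infty)$.} Use the clock of Lemma~\ref{lem:clock}, and put $y_{-1}=0$. On $I_j$, with $e\equiv j$, define the other components as follows.

The registers $y^e$ and $y^{e+1}$ hold $y_j$ and $y_{j+1}$. The register $y^{e+2}$ moves affinely from $y_{j-1}$ to $y_{j+2}$. The entries of these two vectors lie in $[0,2^{1-j}]$, so the speed is at most $4$.

The testers with superscript $e$ are given by the converse part of Lemma~\ref{lem:tent}. Each $\gamma^{e+2}_{\kappa i}$ returns affinely to zero from its value at $t_j$. That value is at most $2h_j$, so the speed is at most $2$. All other tester components are zero.

These pieces agree at the times $t_j$. They satisfy the box, and $\mathcal L_e$ holds on $I_j$, so~\eqref{eq:gate} holds on $[0,1)$. As $t\to1$, every component except the $G^e$ tends to zero. Extend $\xi$ by its limit to $[1,\infty)$. There all $g^e$, $\phi^e$ and $\psi^e$ vanish, so all constraints still hold.

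\emph{Normal form.} Write all the constraints, including the box, as $H\xi+K\dot\xi\le w$. Choose a rational $S>0$ such that every entry of $w-H\xi-K\dot\xi$ is at most $2S$ on the box. Substitute $\xi=\xi_\nu+8\eta'$, and write the vector of slacks as $S(\mathbf 1+\dot\eta'')$ with $\eta''(0)=0$. The constraints are then solvable on a given interval exactly when
\[
8K\dot\eta'+S\dot\eta''+8H\eta'=w-H\xi_\nu-S\mathbf 1
\]
has a solution $\eta=(\eta',\eta'')$ there with $\eta(0)=0$ and $\|\dot\eta\|_\infty\le1$. This is of the form~\eqref{eq:core}, with $P$ and $Q$ independent of $\nu$.
\end{proof}

\end{document}
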